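# The Price of Doubly Strong Robustness: Density Ratio Estimation with Outlying Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples doubly strong robustness requires when strong outliers replace individual cells of the data independently at known rates. The inliers lie in $[-1,1]^d$ and have a linear or quadratic log density ratio, but are otherwise arbitrary. Fix the contamination rates and a small target for the mean squared error of the relative density ratio. With coefficients in $[-1,1]$, a quadratic model needs $\exp(\Theta(d))$ samples when both datasets are contaminated. Deleting the contaminated rows, which is the effect of the weight in Weighted DRE, is then optimal up to the constant in the exponent. When only one dataset is contaminated, the exponent falls to $d^{3/5}\log^{4/5}d$. For a linear model, the two exponents are $d^{1/3}$ and $d^{1/5}\log^{4/5}d$. All four follow from one pair of minimax bounds, in which the two contaminations enter through a geometric mean. The upper bound uses a convex modification of the γ-divergence with a negative γ.

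## 1. Introduction

Density ratio estimation (DRE) compares a reference distribution $p$ with a target distribution $q$ by fitting $p/q$ directly. Neither distribution has to be modeled, so a simple change can be learned between two complicated populations (Liu et al., 2014).

Nagumo & Fujisawa (2024) proposed Weighted DRE and γ-DRE, which suppress outliers with a weight function. The population bias of both methods vanishes as the outliers move away, however heavily the two datasets are contaminated. They named this property doubly strong robustness. Their later finite-sample analysis is stated in terms of the number of uncontaminated observations (Nagumo & Fujisawa, 2025).

We ask how many samples this property costs. Heavy contamination arises naturally when each of $d$ sensors fails independently with probability $\varepsilon$ (Alqallaf et al., 2009). The weight function still removes the bias, but it keeps only a fraction $(1-\varepsilon)^d$ of the rows. For a Gaussian graphical model, this loss is avoided by working with two coordinates at a time (Katayama et al., 2018). That approach does not carry over to DRE, because marginalization destroys the parametric form of the ratio.

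We give lower and upper bounds that apply to bounded inliers, known contamination rates, and a linear or quadratic log ratio with a norm-bounded parameter. They have three consequences for fixed rates and coefficients in $[-1,1]$.

- For the quadratic features of Nagumo & Fujisawa (2024), every estimator needs exponentially many samples in the worst case if both datasets are contaminated.
- If one dataset is clean, or the features are linear, a subexponential number is enough. We find its logarithm up to a constant factor.
- Contaminating the second dataset changes the power of $d$ in the exponent. The population bias bound, which depends essentially on the larger contamination ratio, does not show this difference.

Section 2 fixes the model. Section 3 states the two bounds and relates them to earlier work. Section 4 converts them into sample sizes. All proofs are in the appendices.

## 2. Density Ratio Estimation with Outlying Cells

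Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

### 2.1. Density Ratio Function

Let $p^*$ and $q^*$ be distributions on $[-1,1]^d$ with ratio

$$r^*(x)=\frac{dp^*}{dq^*}(x)=\exp\big(\theta_0+\theta^Th(x)\big),\qquad \|\theta\|_2\le R. \tag{1}$$

The intercept $\theta_0$ is the log normalizing term, and $q^*$ is unknown and unrestricted. The features have order $m=1$, with $h(x)=x$, or order $m=2$, with $h(x)=(x_jx_k)_{1\le j,k\le d}$. We measure the size of the model by

$$B=R\,d^{(m-1)/2}.$$

### 2.2. Contamination

We draw $n$ independent rows from each of $p^*$ and $q^*$. In dataset $g\in\{p,q\}$, every cell is independently replaced with probability $\varepsilon_g\in[0,1)$ by a value $x_o$ with $|x_o|>1$. The outlying cells are therefore recognizable. We treat $\varepsilon_p$, $\varepsilon_q$ and $R$ as known, and write

$$\rho_g=1-\varepsilon_g,\qquad \omega_g=\varepsilon_g/\rho_g .$$

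This is a special case of the contamination studied by Nagumo & Fujisawa (2024), with contamination ratios $1-\rho_g^d$. The weight $w(x)=\exp(-\|x\|_4^4/d)$ is at least $1/e$ on all inliers. It satisfies their Assumptions 3.1 and 3.4, whose outlier terms tend to zero as $|x_o|\to\infty$. In this limit, the weight deletes every row that has an outlying cell.

### 2.3. Discrepancy Measure

The parameter need not be identifiable for an unrestricted $q^*$, and the ratio can be very large. We therefore use the bounded quantity $r/(1+r)$, which is half the relative density ratio of Yamada et al. (2013) with equal mixing weights. Define

$$\mathcal L(\hat r)=\int\Big(\frac{\hat r}{1+\hat r}-\frac{r^*}{1+r^*}\Big)^2\,\frac{dp^*+dq^*}{2},\qquad \mathcal R_n=\inf_{\hat r}\sup_{p^*,q^*}\mathbb E\,\mathcal L(\hat r).$$

The supremum is over all pairs satisfying (1). The infimum is over all estimators, parametric or not.

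## 3. Limits of Doubly Strong Robustness

Put $L=\log n$ and

$$W_g=\min\Big\{1,\frac1B\sqrt{\frac{L}{\omega_g}}\Big\},\qquad \Lambda=L\sqrt{W_pW_q},\qquad \kappa=\frac{\min\{W_p,W_q\}}{\max\{W_p,W_q\}},$$

with $W_g=1$ when $\varepsilon_g=0$. Roughly, dataset $g$ reveals the distribution of the log ratio up to frequency $W_g$. We work in the following range.

**Assumption 3.1.** We have $d\ge2$, $1\le B\le d^{3/2}$ and $C_0\log d\le L\le c_0d$. For each $g$, either $\varepsilon_g=0$ or

$$\frac1{\varepsilon_g\rho_g}\le L\le c_0\,\varepsilon_g\rho_g\,d .$$

Here $C_0$ is a large universal constant and $c_0$ is a small one. In particular, $d$ and $n$ exceed any fixed constant needed below.

**Example 3.2.** For fixed rates in $[0,1)$ and large $d$, the assumption allows every sample size between $d^{C_0}$ and $e^{c'd}$, where $c'>0$ depends on the rates. Rates above one half are included. When $W_p,W_q<1$,

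$$\Lambda=\frac{L^{3/2}}{(\omega_p\omega_q)^{1/4}B}.$$

### 3.1. Lower Bound

#### 3.1.1. Construction

We build two pairs of distributions whose parameters are $\theta$ and $2\theta$. Let $u=\theta^Th(x)$. Initially the two targets agree, and the two references differ near $u=0$. We cancel the visible frequencies of this difference by adding reference mass on $\{u\ge A\}$.

The model (1) then forces us to add a much smaller amount of target mass. We cancel its effect on $\{u\le-A\}$, and continue alternately. The corrections decrease geometrically once $A$ is of order $LW_q$. The first correction extrapolates over the distance $A$, at a cost of $\exp(C\sqrt{LW_pA})$. This produces the geometric mean in $\Lambda$.

#### 3.1.2. Risk Bound

**Theorem 3.3.** *Under Assumption 3.1,*

$$\mathcal R_n\ge c\,\min\{1,\ \kappa^{-3/2}e^{-C\Lambda}\}.$$

*The bound remains valid when the inliers have support $\{-1,1\}^d$ and $\|\theta\|_\infty\le Rd^{-m/2}$.*

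Appendix A contains the proof. The risk stays above a universal constant until $\Lambda$ reaches the order of $1+\log(1/\kappa)$. This holds although the outliers are arbitrarily distant and their positions are known.

### 3.2. Band-Limited γ-DRE

#### 3.2.1. Formulation

Let $s_g=\sqrt{W_g}/(\sqrt{W_p}+\sqrt{W_q})$, so that $s_p+s_q=1$. For a candidate log ratio $v$, consider

$$J(v)=s_q\,\mathbb E_{p^*}e^{-s_pv}+s_p\,\mathbb E_{q^*}e^{s_qv}. \tag{2}$$

Minimizing over the intercept gives an increasing function of the γ-cross entropy (Fujisawa & Eguchi, 2008) used in γ-DRE, with unit weight and $\gamma=-s_p$. For this negative value, the objective is convex.

We replace the exponentials in (2) by losses whose second derivatives contain only low frequencies. Let $\psi_g$ be the approximation of $e^{-s_gv}$ constructed in Lemma B.1, with bandwidth $W_g/100$ and $K=L/100$. Set

$$\ell_g(u)=s_g^2\int_u^\infty(v-u)\,\psi_g(v/2)^2\,dv . \tag{3}$$

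This function is nonnegative, nonincreasing and convex. For $\beta=(\theta_0,\theta)$ and $u_\beta=\theta_0+\theta^Th$, our objective is

$$\tilde J(\beta)=s_q\,\mathbb E_{p^*}\ell_p(u_\beta)+s_p\,\mathbb E_{q^*}\ell_q(-u_\beta).$$

Its gradient can be estimated from contaminated rows. Let $O$ be the set of clean cells of a row in dataset $g$. Let $x_T$ agree with the row on $T$ and vanish elsewhere. By Lemma B.2,

$$U_gf=\sum_{T\subseteq O}\rho_g^{-|T|}(1-\rho_g^{-1})^{|O|-|T|}f(x_T) \tag{4}$$

is unbiased for the value of $f$ at the uncontaminated row.

We apply (4) to the gradients of the two losses. We then run $n$ steps of projected stochastic gradient descent on $\{|\theta_0|\le d^2,\ \|\theta\|_2\le R\}$, using a new row of each dataset at each step. The step size is given in Appendix B.3. The estimator is $\hat r=\exp(u_{\hat\beta})$, where $\hat\beta$ is the average iterate.

#### 3.2.2. Risk Bound

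**Theorem 3.4.** *Under Assumption 3.1, for every pair satisfying (1), band-limited γ-DRE has*

$$\mathbb E\,\mathcal L(\hat r)\le C\kappa^{-3}e^{-c\Lambda}.$$

Appendix B contains the proof. The two losses have approximation errors with exponents proportional to $LW_ps_q/s_p$ and $LW_qs_p/s_q$. Our choice of γ makes both equal to $\Lambda$. For equal rates it is $\gamma=-1/2$. It approaches the Kullback–Leibler value $0$ when $W_p\ll W_q$.

### 3.3. Related Works

Givens et al. (2023) obtain minimax rates for DRE when whole observations are missing. Their treatment of missing coordinates assumes that the coordinates are independent.

For $m=1$, our problem is a two-sample form of logistic regression with missing covariates. The closest work is that of Choudhury et al. (2026). They use an exponential loss that factors across coordinates, and prove lower bounds by two-point constructions. The exponential loss is (2) with $s_p=1/2$, and the same factorization underlies (4). The preprint *Learning with Erasures* (arXiv:2612.39885) studies halfspaces. It finds an exponential dependence on the inverse square root of the margin, with a lower bound based on matching low-degree moments. As far as we know, the sharp exponent in the Euclidean radius, its extension to quadratic ratios, and its dependence on two separate rates are new.

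A cube-root exponent also appears in population recovery under bit flips, where Polyanskiy et al. (2017) and De et al. (2017) obtain it by complex analysis. Our analytic viewpoint owes much to that work. Under erasures, however, population recovery has a dimension-free sample complexity, unlike the problem here.

We use three classical tools: Chebyshev extrapolation (Hoel & Levine, 1964), Carleman's continuation formula (Aizenberg, 1993), and the Hubbard–Stratonovich linearization of a quadratic form. The needed forms are proved below.

## 4. Sample Complexity

Let $n^*(\delta)$ be the smallest $n$ with $\mathcal R_n\le\delta$.

**Corollary 4.1.** *Let $0<\delta\le\delta_0$, where $\delta_0$ is a small universal constant.*

*(i) Under Assumption 3.1, $\mathcal R_n\le\delta$ holds if $\Lambda\ge C\log\frac1{\kappa\delta}$, and only if $\Lambda\ge c\log\frac1{\kappa\delta}$.*

*(ii) Fix $\delta$, the two rates, and $b\in(0,3/2]$. Let $B=d^b$ and $d\to\infty$. Then, with constants depending on the fixed quantities,*

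$$\log n^*(\delta)\asymp\begin{cases}B^{2/3}&\text{if both rates are positive},\\ B^{2/5}\log^{4/5}B&\text{if exactly one rate is positive}.\end{cases}$$

Appendix C contains the proof. Table 1 lists three cases. The box constraints are covered because the box lies in the ball of radius $R=d^{m/2}$, and Theorem 3.3 holds inside the box.

*Table 1. Order of the logarithm of the required sample size, for fixed rates and fixed $\delta\le\delta_0$.*

| Model | One dataset contaminated | Both contaminated | Row deletion |
|---|---|---|---|
| Linear, $\lVert\theta\rVert_\infty\le1$ | $d^{1/5}\log^{4/5}d$ | $d^{1/3}$ | $d$ |
| Quadratic, $\lVert\theta\rVert_2\le1$ | $d^{1/5}\log^{4/5}d$ | $d^{1/3}$ | $d$ |
| Quadratic, $\lVert\theta\rVert_\infty\le1$ | $d^{3/5}\log^{4/5}d$ | $d$ | $d$ |

Row deletion needs of order $\rho_g^{-d}$ rows to retain even one. It has the optimal order only in the last row of the table, and only when both datasets are contaminated.

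## 5. Conclusions

For bounded inliers and independent outlying cells, we have found the logarithm of the sample size required for doubly strong robustness, up to a constant factor. Deleting contaminated rows can often be improved greatly. With dense quadratic changes and two contaminated datasets, only the constant in its exponent can be improved.

These are worst-case results. The hard instances have very large density ratios on part of their support, so narrower classes may be easier. We have not determined the constants in the exponents, and we make no claim about the computational cost of (4).

## References

Aizenberg, L. *Carleman's Formulas in Complex Analysis*. Kluwer, 1993.

Alqallaf, F., Van Aelst, S., Yohai, V. J., and Zamar, R. H. Propagation of outliers in multivariate data. *The Annals of Statistics*, 37(1):311–331, 2009.

Choudhury, J. R., Verchand, K. A., Samworth, R. J., and Pananjady, A. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292, 2026.

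De, A., O'Donnell, R., and Servedio, R. A. Sharp bounds for population recovery. arXiv preprint, 2017.

Fujisawa, H. and Eguchi, S. Robust parameter estimation with a small bias against heavy contamination. *Journal of Multivariate Analysis*, 99(9):2053–2081, 2008.

Givens, J., Liu, S., and Reeve, H. W. J. Density ratio estimation and Neyman Pearson classification with missing data. In *AISTATS*, 2023.

Hoel, P. G. and Levine, A. Optimal spacing and weighting in polynomial prediction. *The Annals of Mathematical Statistics*, 35(4):1553–1560, 1964.

Katayama, S., Fujisawa, H., and Drton, M. Robust and sparse Gaussian graphical modeling under cell-wise contamination. arXiv:1802.05475, 2018.

*Learning with Erasures*. Preprint, arXiv:2612.39885.

Liu, S., Quinn, J. A., Gutmann, M. U., Suzuki, T., and Sugiyama, M. Direct learning of sparse changes in Markov networks by density ratio estimation. *Neural Computation*, 26:1169–1197, 2014.

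Nagumo, R. and Fujisawa, H. Density ratio estimation with doubly strong robustness. In *ICML*, 2024.

Nagumo, R. and Fujisawa, H. Robust and sparse estimation of unbounded density ratio under heavy contamination. arXiv:2512.09266, 2025.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. Sample complexity of population recovery. In *COLT*, 2017.

Yamada, M., Suzuki, T., Kanamori, T., Hachiya, H., and Sugiyama, M. Relative density-ratio estimation for robust distribution comparison. *Neural Computation*, 25:1324–1370, 2013.

## A. Proof of the Lower Bound

For a complex measure $\nu$, let $\|\nu\|$ be the total mass of $|\nu|$. On the real line, put $\hat\nu(t)=\int e^{-ity}\nu(dy)$. Let $\phi$ be the standard normal density, and let $\delta_y$ be the unit mass at $y$.

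### A.1. Extrapolation

**Lemma A.1.** *Let $k\ge1$ be an integer and $0<V\le1/6$. There are finitely supported signed measures $E_z$ on $[0,\infty)$, indexed by $z>0$, such that*

*(a) $\|E_z\|\le\exp(5\sqrt{kVz})$;*

*(b) $\|E_{z+1}-E_z\|\le\sqrt{6kV/z}\,\exp(5\sqrt{kV(z+1)})$;*

*(c) $|\hat E_z(t)-\hat\delta_{-z}(t)|\le e^{-k/2+3Vz}$ for $|t|\le V$.*

*Proof.* Put $T=k/(6V)$ and $y_j=\frac T2(1-\cos\frac{j\pi}k)$ for $0\le j\le k$. Let $l_j$ be the Lagrange polynomials of these nodes, and set $E_z=\sum_jl_j(-z)\delta_{y_j}$.

The number $l_j(-z)$ has sign $(-1)^j$, and its modulus increases with $z$. The Chebyshev polynomial of degree $k$ takes the value $(-1)^j$ at $1-2y_j/T$. Hence $\|E_z\|$ is its value at $1+2z/T$:

$$\|E_z\|=\cosh\big(2k\operatorname{arsinh}\sqrt{z/T}\big).$$

This gives (a). Monotonicity of the moduli gives $\|E_{z+1}-E_z\|=\|E_{z+1}\|-\|E_z\|$. The derivative of $\|E_z\|$ is at most $k(zT)^{-1/2}\|E_z\|$, which gives (b).

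The interpolation remainder bounds the left side of (c) by

$$\frac{(V(z+T))^{k+1}}{(k+1)!}\le e^{-(k+1)+eV(z+T)}\le e^{-k/2+3Vz}.\qquad\square$$

### A.2. Two Pairs on the Line

**Lemma A.2.** *Let $k\ge1$ be an integer, $0<V_p\le V_q\le1$, $V_p\le1/6$, and $\xi=k\sqrt{V_pV_q}$. There are finite nonnegative combinations $f_{g,\tau}$ of translates of $\phi$, for $g\in\{p,q\}$ and $\tau\in\{1,2\}$, with these properties.*

*(a) $f_{p,\tau}(u)=e^{\tau u-\tau^2/2}f_{q,\tau}(u)$ and $f_{q,\tau}\ge\phi$.*

*(b) The coefficients of each $f_{g,\tau}$ sum to at most $H=1+C\sqrt{V_p/V_q}\,e^{50\xi}$.*

*(c) Write $f_{g,2}-f_{g,1}=\phi*a_g$. Then $|\hat a_g(t)|\le Ce^{300\xi-k/2}$ for $|t|\le V_g$. If $V_q>1/6$, the bound on $\hat a_q$ holds for all $t$.*

*Proof.* We use the identity

$$e^{\tau u-\tau^2/2}\phi(u-y)=e^{\tau y}\phi(u-y-\tau). \tag{5}$$

Start with $f_{q,\tau}=\phi$ and $f_{p,\tau}=\phi(\cdot-\tau)$, so that $a_q=0$ and $a_p=\delta_2-\delta_1$. Call this $a_p$ the pending difference. Put $A=100kV_q+8$.

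*The iteration.* Suppose the pending difference $\chi$ is on the reference side and is supported in $(-\infty,A)$. Form $\nu$ by replacing each $\delta_y$ in $\chi$ with the translate by $A$ of $E_{A-y}$, using $V=V_p$. Then $\nu$ is supported in $[A,\infty)$.

Add $\phi*\nu_+$ to $f_{p,1}$ and $\phi*\nu_-$ to $f_{p,2}$. This changes the summand $\chi$ of $a_p$ to $\chi-\nu$, which we call settled. Add the terms required by (5) to $f_{q,1}$ and $f_{q,2}$. Their contribution to $a_q$ is the new pending difference, and it is supported in $(0,\infty)$.

A step on the target side is the mirror image. It uses $V=V_q$, places $\nu$ in $(-\infty,-A]$, and leaves a pending reference difference in $(-\infty,0)$. Property (a) holds throughout.

Let $M_j=\|\nu\|$ at step $j$, and let $\chi_j$ be the pending difference after that step. By (5), a reference atom at $y\ge A$ produces a target atom at $y-\tau$ with relative weight $e^{-\tau(y-\tau)}$. A target atom at $y\le-A$ produces a reference atom at $y+\tau$ with relative weight $e^{\tau y}$. In both cases,

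$$\int e^{|y|/2}\,|\chi_j|(dy)\le e^{1-A/2}M_j. \tag{6}$$

*The first step.* We have $kV_pA\le100\xi^2+8\xi\le(10\xi+1)^2$. Lemma A.1(b) with $z=A-2$ gives

$$M_1\le\sqrt{V_p/V_q}\,e^{50\xi+5}.$$

By Lemma A.1(c), the transform of the settled part is at most $2e^{-k/2+3V_pA}\le Ce^{300\xi-k/2}$ on $[-V_p,V_p]$.

If $V_q>1/6$, stop here. Then (6) gives $\|a_q\|\le e^{-k}M_1$, and the lemma follows.

*The later steps.* Suppose $V_q\le1/6$. An atom at $y$ is moved over a distance $z\le A+|y|$. Since $5\sqrt{kVz}\le25kV_q+z/4$, Lemma A.1(a) and (6) give

$$M_{j+1}\le e^{25kV_q+A/4}\,e^{1-A/2}M_j=M_j/e .$$

Since $3Vz\le(A+|y|)/2$, the part settled at step $j+1$ has transform at most $e^{1-k/2}M_j$ on its band. Stop after $k$ steps, when the pending difference has norm at most $e^{-k}M_1$. Summing the geometric series proves (b) and (c). $\square$

### A.3. A Distribution on the Cube

Let $\mathcal K_g$ be the contamination channel of dataset $g$, acting linearly on measures. It preserves total mass and does not increase $\|\cdot\|$. From now on, put

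$$V_g=\min\{1,512\,W_g\}.$$

**Lemma A.3.** *Under Assumption 3.1, there are a distribution $\mu$ with support $\{-1,1\}^d$, a vector $\theta$ with $\|2\theta\|_\infty\le Rd^{-m/2}$, and a number $\alpha\ge d^{-2}$ such that $u=\theta^Th$ satisfies:*

*(a) $\mu(|u|\le1)\ge\alpha$, and $\int\phi(u-y)\,d\mu\le C\alpha$ for every real $y$;*

*(b) if $V_g<1$, then $\|\mathcal K_g(e^{itu}\mu)\|\le2n^{-3}$ for $V_g\le|t|\le d$.*

*Proof.* Put $N=\lfloor d/3\rfloor\ge d/4$ and $a=B/(16\sqrt d)$.

*The coefficients.* There are $b_1,\dots,b_N\in[a,2a]$ with

$$\frac1N\sum_j\sin^2(tb_j)\ge c\qquad\text{whenever }\frac1{4a}\le|t|\le d. \tag{7}$$

Indeed, draw them independently and uniformly. Each summand has mean at least $\frac12(1-|\sin(ta)/(ta)|)\ge c$. The average is $2a$-Lipschitz in $t$. Hoeffding's inequality and a union bound over a grid of $O(d^2)$ points give (7) with positive probability.

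*The distribution.* Draw $\lambda$ with density proportional to $e^{-16L\lambda^2}$ on $[-\frac12,\frac12]$. Given $\lambda$, let the first $N$ coordinates be independent signs with mean $\lambda$, and put $S=\sum_jb_jx_j$. Let the next $N$ coordinates be an independent copy of this block, with sum $S'$. Let a third block consist of $N$ independent signs with mean $3/4$. The remaining coordinates are uniform, and all blocks are independent.

For $m=1$, put $Y=1$. For $m=2$, let $Y$ be the average of the third block. Define

$$u=Y(S-S').$$

Its coefficients are at most $R/(8\sqrt d)$ in modulus for $m=1$, and at most $2a/N\le R/(2d)$ for $m=2$. Hoeffding's inequality gives $\mu(Y<\frac12)\le e^{-N/32}\le n^{-3}$.

*Part (a).* Let $\pi_j=\mu(j\le S<j+1)$ and $\alpha=\sum_j\pi_j^2$. Since $|S|\le d^2/24$, we have $\alpha\ge d^{-2}$. Also, $\mu(|u|\le1)\ge\mu(|S-S'|\le1)\ge\alpha$.

The Cauchy–Schwarz inequality gives $\sum_j\pi_j\pi_{j+l}\le\alpha$ for every $l$. Thus $S-S'$ lies in any unit interval with probability at most $C\alpha$. For fixed $Y\in[\frac12,1]$, summing over unit intervals bounds the mean of $\phi(u-y)$ by $C\alpha$. The event $Y<\frac12$ contributes at most $n^{-3}\le\alpha$.

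*Part (b).* Drop the index $g$, and let $\mu_1$ be the law of the first block. Condition on the other blocks, and use complex conjugation for negative $t$. It then suffices to show

$$\|\mathcal K(e^{itS}\mu_1)\|\le n^{-3}\qquad\text{for }V/2\le t\le d. \tag{8}$$

For fixed $\lambda$, the measure in (8) is a product measure that depends polynomially on $\lambda$. Even for complex $\lambda$, its $j$th factor has norm

$$F_j(\lambda)=\rho\,\frac{|1+\lambda|+|1-\lambda|}{2}+\varepsilon\,|\cos(tb_j)+i\lambda\sin(tb_j)|.$$

If $t\ge1/(4a)$, use $F_j(\lambda)\le1-\frac38\varepsilon\sin^2(tb_j)$ for real $|\lambda|\le\frac12$. By (7), the product is at most $e^{-c\varepsilon d}\le n^{-3}$.

Now let $V/2\le t<1/(4a)$. Then $z=tb_j$ lies in $[z_0,\frac12]$, where $z_0=Va/2=16\sqrt{L/(\omega d)}$. Write $\lambda=\lambda_1+i\lambda_2$ with $|\lambda_1|\le\frac12$ and $0\le\lambda_2\le\frac18$. We have $(|1+\lambda|+|1-\lambda|)/2\le1+\lambda_2^2$ and

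$$|\cos z+i\lambda\sin z|^2=1-\lambda_2\sin2z-(1-|\lambda|^2)\sin^2z\le1-\lambda_2z-z^2/2 .$$

Therefore

$$F_j(\lambda)\le1+\rho\lambda_2^2-\varepsilon\lambda_2z_0/2-\varepsilon z_0^2/4 .$$

Put $\lambda_*=\omega z_0/4=4\sqrt{\omega L/d}$, which is at most $1/8$ for small $c_0$. The last bound is at most $1$ for $0\le\lambda_2\le\lambda_*$. At $\lambda_2=\lambda_*$ it is at most $1-\omega z_0^2/16=1-16L/d$, because $\varepsilon(1+\omega)=\omega$.

By Cauchy's theorem, move the integral over $\lambda$ to the other three sides of the rectangle of height $\lambda_*$ above $[-\frac12,\frac12]$. There,

$$|e^{-16L\lambda^2}|\le e^{L/4}e^{-16L\lambda_1^2}.$$

On the top side, $\prod_jF_j\le e^{-4L}$. On the vertical sides, $\prod_jF_j\le1$ and $e^{-16L\lambda_1^2}=e^{-4L}$. The normalizing integral of the density of $\lambda$ is at least $c/\sqrt L$. The norm in (8) is thus at most $C\sqrt L\,e^{-15L/4}\le n^{-3}$. $\square$

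### A.4. Proof of Theorem 3.3

We use Le Cam's two-point argument. Suppose every estimate has losses summing to at least $\Delta$ under two pairs, and the two laws of the data have total variation distance at most $1/2$. Then $\mathcal R_n\ge\Delta/4$.

Exchanging the datasets leaves the problem unchanged, so assume $W_p\le W_q$. Let $c_1\le1/6$ be a small universal constant.

*Case 1: $\sqrt{V_pV_q}>c_1$.* Here $\kappa\ge c$ and $\Lambda\ge cL$, so it suffices to show $\mathcal R_n\ge cn^{-4}$. Take both distributions of the first pair uniform on $\{-1,1\}^d$. In the second pair, tilt the reference by $\exp(n^{-2}x_1)$ if $m=1$, or by $\exp(n^{-2}x_1x_2)$ if $m=2$. The data laws are within $1/n$ in total variation, and the losses sum to at least $cn^{-4}$.

*Case 2: $\sqrt{V_pV_q}\le c_1$.* Apply Lemma A.2 with $k=\lceil6L\rceil$. For small $c_1$, we have $e^{300\xi}\le\sqrt n$. Also $\xi\le C\Lambda$ and $V_p/V_q\le512\kappa$. Hence

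$$H\le C\sqrt n,\qquad H\le1+C\sqrt\kappa\,e^{C\Lambda}.$$

Take $\mu,u,\alpha$ from Lemma A.3, and define

$$Z_{g,\tau}=\int f_{g,\tau}(u)\,d\mu,\qquad p_\tau=\frac{f_{p,\tau}(u)\,\mu}{Z_{p,\tau}},\qquad q_\tau=\frac{f_{q,\tau}(u)\,\mu}{Z_{q,\tau}} .$$

Lemma A.2(a,b) and Lemma A.3(a) give $c\alpha\le Z_{g,\tau}\le CH\alpha$. The ratio of the $\tau$th pair is

$$r_\tau=\frac{Z_{q,\tau}}{Z_{p,\tau}}\,e^{\tau u-\tau^2/2},$$

so the pair satisfies (1) with parameter $\tau\theta$.

Fourier inversion gives

$$\big\|\mathcal K_g\big((f_{g,2}-f_{g,1})(u)\,\mu\big)\big\|\le\int e^{-t^2/2}\,|\hat a_g(t)|\,\|\mathcal K_g(e^{itu}\mu)\|\,dt\le Cn^{-5/2}.$$

To obtain the last inequality, use Lemma A.2(c) wherever it applies. Elsewhere use $|\hat a_g|\le2H$, together with Lemma A.3(b) for $|t|\le d$ and the Gaussian factor for $|t|>d$.

The same bound holds for $|Z_{g,2}-Z_{g,1}|$, because $\mathcal K_g$ preserves mass. Since $\alpha\ge d^{-2}\ge n^{-1/2}$, we obtain $|Z_{g,2}/Z_{g,1}-1|\le Cn^{-2}$. The two laws of a contaminated row are likewise within $Cn^{-2}$. The laws of all $2n$ rows are therefore within $C/n\le1/2$.

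On $\{|u|\le1\}$,

$$|\log r_2-\log r_1|=|u-3/2+O(n^{-2})|\ge1/4,\qquad|\log r_\tau|\le\log H+C .$$

Thus $r_1/(1+r_1)$ and $r_2/(1+r_2)$ differ there by at least $c/H$. On the same event, both $q_\tau$ dominate $c\mu/(H\alpha)$, and the event has $\mu$-measure at least $\alpha$. The two losses of any estimate therefore sum to at least $cH^{-3}$. This gives

$$\mathcal R_n\ge cH^{-3}\ge c\min\{1,\kappa^{-3/2}e^{-C\Lambda}\}.\qquad\square$$

## B. Proof of the Upper Bound

### B.1. Approximation of an Exponential

**Lemma B.1.** *Let $0<b\le s<1$ and $K>0$. There is a real function $\psi(v)=\int e^{-itv}\nu(dt)$, with $\nu$ supported in $[-b,b]$ and $\|\nu\|\le e^{\pi K}$, such that for all real $v$,*

$$|\psi(v)-e^{-sv}|\le\Delta\Big(\frac1{1+v^2}+e^{-v}\Big),\qquad\Delta=\frac{C(1+Kb)^2}{s^7(1-s)}\,e^{-Kb(1-s)/s}.$$

*Proof.* Off the segment $[-ib,ib]$, define

$$Q(z)=\exp\Big(K\int_{-b}^b\frac{dy}{z-iy}\Big),\qquad P(z)=z^2+b^2,\qquad G(z)=\frac{P(z)^2Q(z)e^{z^2}}{P(s)^2Q(s)e^{s^2}(z-s)} .$$

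For $a>0$,

$$\log|Q(a+it)|=K\int_{-b}^b\frac{a\,dy}{a^2+(t-y)^2}.$$

Hence $1\le|Q|\le e^{\pi K}$ in the right half-plane, and $|Q(1+it)|\le Q(1)$. Also $|Q(it)|=1$ for $|t|>b$. Since $b/s\le1$,

$$\log\frac{Q(s)}{Q(1)}=2K\Big(\arctan\frac bs-\arctan b\Big)\ge\frac{Kb(1-s)}s. \tag{9}$$

Apply the residue theorem to $e^{-zv}G(z)$ on the strip $a\le\operatorname{Re}z\le1$, and let $a\downarrow0$ by dominated convergence. With boundary values taken from the right,

$$e^{-sv}=\frac1{2\pi}\int e^{-(1+it)v}G(1+it)\,dt-\frac1{2\pi}\int e^{-itv}G(it)\,dt .$$

Define

$$\psi(v)=-\frac1{2\pi}\int_{-b}^be^{-itv}G(it)\,dt .$$

It is real by conjugate symmetry. On $[-b,b]$ we have $|G(it)|\le e^{\pi K}/s$, which gives the bound on $\|\nu\|$.

The integral on $\operatorname{Re}z=1$ is at most $Ce^{-v}Q(1)/(s^4(1-s)Q(s))$ in modulus. For the remaining integral, $Q'/Q=-2Kb/P$ gives

$$(P^2Q)'=(4z-2Kb)PQ,\qquad(P^2Q)''=\big(4P+(4z-2Kb)(2z-2Kb)\big)Q .$$

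Thus $G(it)\mathbf 1_{\{|t|>b\}}$ is continuously differentiable. This function and its piecewise second derivative are bounded by $C(1+Kb)^2s^{-7}e^{-t^2/2}/Q(s)$. Two integrations by parts bound its Fourier integral by

$$\frac{C(1+Kb)^2}{s^7Q(s)(1+v^2)}.$$

Now use (9) and $Q(1)\ge1$. $\square$

### B.2. Variance under Contamination

**Lemma B.2.** *For a fixed uncontaminated row $x\in[-1,1]^d$, we have $\mathbb E\,U_gf=f(x)$. Suppose Assumption 3.1 holds, $\|\theta\|_2\le R$, $|t|\le W_g/100$, and $M$ is a monomial of degree at most four with coefficient one. Then*

$$\big(\mathbb E\,|U_g(Me^{it\theta^Th})|^2\big)^{1/2}\le d^2n^{1/8}.$$

*Proof.* Drop the index $g$. The case $\varepsilon=0$ is immediate, so let $\varepsilon>0$. For a product function $f(y)=\prod_jf_j(y_j)$,

$$Uf=\prod_j\Big[f_j(x_j)+\Big(\frac{\mathbf 1_{\{j\in O\}}}\rho-1\Big)\big(f_j(x_j)-f_j(0)\big)\Big].$$

The random multipliers are independent, with mean zero and variance $\omega$. Hence $\mathbb E\,Uf=f(x)$ and

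$$\mathbb E|Uf|^2=\prod_j\big(|f_j(x_j)|^2+\omega|f_j(x_j)-f_j(0)|^2\big). \tag{10}$$

Product functions span all functions on the finite grid $\prod_j\{0,x_j\}$, so unbiasedness holds in general.

For $m=2$, write $\theta^Th(y)=y^TAy$ with $A$ symmetric and $\|A\|_F\le R$. Let $\lambda_k$ be its eigenvalues and $v_k$ corresponding orthonormal eigenvectors. With independent standard normal variables $N_k$, put

$$a=2tAx,\qquad\zeta=\sum_k\sqrt{2it\lambda_k}\,N_kv_k .$$

For $m=1$, put $a=t\theta$ and $\zeta=0$. In both cases $\|a\|_2\le2|t|B$ and

$$e^{it\theta^Th(y)}=e^{it\theta^Th(x)}\;\mathbb E_\zeta\prod_je^{(ia_j+\zeta_j)(y_j-x_j)} .$$

Fix $\zeta$. Using $(e^z-1)^2\le3z^2e^{z^2}$ for $z\ge0$, the $j$th factor of (10) is at most

$$1+2\omega a_j^2+2\omega(e^{|\zeta_j|}-1)^2\le\exp\big(2\omega a_j^2+6|\zeta_j|^2/\rho\big).$$

If coordinate $j$ occurs in $M$, the factor is instead at most $1+\omega=1/\rho$. Minkowski's inequality bounds the required norm by

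$$\rho^{-2}\exp(4\omega t^2B^2)\;\mathbb E\exp(3\|\zeta\|_2^2/\rho).$$

Assumption 3.1 gives $\rho^{-1}\le d$ and $\omega t^2B^2\le L/10^4$. For $m=2$, it also gives

$$\frac{|t|R}\rho\le\frac1{100}\sqrt{\frac L{\varepsilon\rho d}}\le\frac1{100},\qquad\frac{|t|B}\rho\le\frac1{100}\sqrt{\frac L{\varepsilon\rho}}\le\frac L{100}.$$

Since $|\lambda_k|\le R$ and $\sum_k|\lambda_k|\le B$,

$$\mathbb E\exp(3\|\zeta\|_2^2/\rho)=\prod_k(1-12|t\lambda_k|/\rho)^{-1/2}\le e^{12|t|B/\rho}\le e^{0.12L}.$$

Combining these bounds proves the lemma. $\square$

### B.3. Proof of Theorem 3.4

*Step 1: the losses.* Apply Lemma B.1 with $s=s_g$, $b=W_g/100$ and $K=L/100$. This is allowed because $s_g\ge\sqrt{W_g}/2\ge b$. We have $Kb(1-s)/s=\Lambda/10^4$, and both $s$ and $1-s$ are at least $\sqrt\kappa/2$. It follows that $\Delta\le C\kappa^{-5}e^{-c\Lambda}$.

Replacing $\psi_g(v/2)$ by $e^{-s_gv/2}$ in (3) gives exactly $e^{-s_gu}$. The triangle inequality in $L^2((v-u)_+\,dv)$ therefore yields

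$$\big|\sqrt{\ell_g(u)}-e^{-s_gu/2}\big|\le C\Delta\sqrt{1+e^{-u}} .$$

Put $\eta^2=C\kappa^{-5}e^{-c\Lambda}$ with $C$ sufficiently large. If $\eta>1/2$, the theorem follows from $\mathcal L\le1$. Otherwise, since $e^{-s_gu}\le1+e^{-u}$,

$$|\ell_g(u)-e^{-s_gu}|\le\eta^2(1+e^{-u})\qquad\text{for all }u. \tag{11}$$

*Step 2: optimization.* On the parameter set, $\|\theta\|_1\le B\sqrt d\le d^2$. In particular, the true intercept has modulus at most $d^2$, so the true parameter $\beta^*$ is feasible. From (3),

$$\ell_g'(u)=\ell_g'(0)+s_g^2\,u\int_0^1\psi_g(yu/2)^2\,dy .$$

Convexity and (11) give $|\ell_g'(0)|\le\ell_g(-1)\le C$. The integral is a mixture of functions $e^{itu}$ with $|t|\le W_g/100$, and its mixing measure has norm at most $e^{2\pi K}\le n^{1/8}$.

Expand $u_\beta$ into monomials and apply Lemma B.2 to each coordinate of the gradient. The stochastic gradients are unbiased and have root mean square norm at most $\Gamma=d^Cn^{1/4}$.

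We use the following standard result (Nemirovski et al., 2009). Consider a convex objective on a closed convex set of diameter $D$, with unbiased stochastic gradients of root mean square norm at most $\Gamma$. After $n$ projected steps of size $D/(\Gamma\sqrt n)$, the average iterate has expected excess value at most $D\Gamma/\sqrt n$.

Here $D\le Cd^2$. For large $C_0$, the quantity $\mathcal E=\tilde J(\hat\beta)-\tilde J(\beta^*)$ therefore satisfies

$$\mathbb E\,\mathcal E\le d^Cn^{-1/4}\le n^{-1/8}\le e^{-\Lambda/8}. \tag{12}$$

*Step 3: comparison with $J$.* Let $u^*=\log r^*$. Since $\mathbb E_{p^*}e^{-u^*}=\mathbb E_{q^*}e^{u^*}=1$, Jensen's inequality and (11) give

$$J(u^*)\le1,\qquad\tilde J(\beta^*)\le J(u^*)+2\eta^2 .$$

For a real $v$, let $\bar v$ be its projection onto the interval

$$\big[-s_q^{-1}\log(1/\eta),\ s_p^{-1}\log(1/\eta)\big].$$

We claim that

$$\ell_p(v)\ge(1-\eta)e^{-s_p\bar v}-\eta,\qquad\ell_q(-v)\ge(1-\eta)e^{s_q\bar v}-\eta .$$

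Inside the interval, the first inequality follows from (11), because $\eta^2e^{-v}\le\eta e^{-s_pv}$. To the left, it follows from the monotonicity of $\ell_p$. To the right, its right side is negative. The second inequality is symmetric.

Now take $v=u_{\hat\beta}$. The claim gives $\tilde J(\hat\beta)\ge(1-\eta)J(\bar v)-\eta$, and hence

$$(1-\eta)\big(J(\bar v)-J(u^*)\big)\le\mathcal E+3\eta. \tag{13}$$

*Step 4: comparison with $\mathcal L$.* Let $\sigma(z)=e^z/(1+e^z)$, and put $a=\sigma(u^*)$. With respect to $p^*+q^*$, the integrand of $J$ is

$$F(z)=s_q\,a\,e^{-s_pz}+s_p(1-a)e^{s_qz}.$$

Its derivative is

$$F'(z)=s_ps_q\,(e^{-s_pz}+e^{s_qz})\,(\sigma(z)-a).$$

Since $e^{-s_pz}+e^{s_qz}\ge1\ge4\sigma'(z)$, integration from $u^*$ gives

$$F(z)-F(u^*)\ge2s_ps_q(\sigma(z)-a)^2 .$$

Both endpoints of the projection interval have modulus at least $\log(1/\eta)$, so $|\sigma(v)-\sigma(\bar v)|\le\eta$. With (13), these facts give

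$$\mathcal L(\hat r)\le\frac{J(\bar v)-J(u^*)}{2s_ps_q}+2\eta^2\le\frac{\mathcal E+3\eta}{s_ps_q}+2\eta^2 .$$

Take expectations, and use (12) and $s_ps_q\ge\sqrt\kappa/4$. The result is $\mathbb E\,\mathcal L(\hat r)\le C\kappa^{-3}e^{-c\Lambda}$. $\square$

## C. Proof of Corollary 4.1

Part (i) follows by taking logarithms in Theorems 3.3 and 3.4, with $\delta_0$ sufficiently small.

For part (ii), note that $\mathcal R_n$ is nonincreasing in $n$. Below, $t>0$ is fixed as $d\to\infty$, and sample sizes are rounded to integers.

Suppose exactly one rate is positive, and take $L=tB^{2/5}\log^{4/5}B$. For large $d$, Assumption 3.1 holds and

$$\log(1/\kappa)\asymp\log B,\qquad\Lambda\asymp L^{5/4}B^{-1/2}=t^{5/4}\log B .$$

By part (i), the risk exceeds $\delta$ for small $t$ and is at most $\delta$ for large $t$.

Suppose both rates are positive, and take $L=tB^{2/3}$. For large $d$, the value of $\kappa$ is constant and $\Lambda\asymp t^{3/2}$. If $b<3/2$, Assumption 3.1 holds for every fixed $t$, and the same argument applies.

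If $b=3/2$, the assumption holds for small $t$, which gives the lower bound of order $d$. For the upper bound, take $n=\lceil d^{C_0+1}\min\{\rho_p,\rho_q\}^{-d}\rceil$. With probability tending to one, each dataset contains at least $\lceil d^{C_0}\rceil$ complete rows. These are independent samples from $p^*$ and $q^*$. Theorem 3.4, applied to that many rows with both rates equal to zero, gives a risk tending to zero. $\square$
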